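# A Scene-Independent Horizon for Linear Set-Point Tracking MPC with Avoidance Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether the horizon of a set-point tracking model predictive controller (MPC) can be fixed before the regions to be avoided are known. The plant is linear, controllable and constrained, has no zero at one, and its zeros on the unit circle are semisimple. It starts at rest, the target has a free neighborhood of given radius, and avoidance is required at the sampling instants. It is shown that one horizon suffices to reach the target through every closed connected set of free steady outputs if and only if the plant has no real zero larger than one. This horizon does not depend on the number or shape of the regions, the width of the passages, or the length of the detours. If such zeros exist, the least of them being $\zeta_*$, the best horizon grows as $\log(1/\varepsilon)/\log\zeta_*$, where $\varepsilon$ is the clearance of the initial output alone. With these horizons, a terminal equality constraint, a large offset weight and global solutions, the penalty-based controller of Santos, Ferramosca and Raffo converges exponentially, uniformly over static regions and penalty weights.

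## 1. Introduction

Model predictive control (MPC) for tracking handles changing set-points by optimizing an artificial steady state together with the inputs (Limon et al., 2008). If the admissible steady outputs form a convex set, the artificial output can always move a little towards the target, and a short horizon gives convergence. Regions to be avoided break this argument, because progress may require a long detour through narrow passages.

Among the works that change the geometry seen by the controller, Cotorruelo et al. (2021) use a convexifying homeomorphism, and Soloperto et al. (2023) take the length of a shortest free path as offset cost. Köhler et al. (2025) make the latter idea practical for nonlinear robots. Their guarantee requires a positive buffer around the obstacles and a free path made of finitely many segments.

Among the works that use penalties, Santos et al. (2023) keep a convex offset cost and feasible set, and add an avoidance cost for a previously unknown number of regions. They pose the problem of driving the tracking error to zero, given global solutions, when the target is reachable and has a free neighborhood. Their theorem gives input-to-state stability with respect to a bound on the avoidance cost. It is known that a large offset weight pulls the artificial output close to the best one reachable within the horizon (Fagiano and Teel, 2013). The missing ingredient is therefore a horizon that is long enough for regions the designer has not seen.

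It is not evident that such a horizon exists. An unstable zero imposes an exact linear relation on the outputs of every bounded evolution, so even a tiny step between two free outputs can be impossible (Section 5.2). Such zeros are routinely created by sampling (Åström et al., 1984). Stable inversion deals with them through a preview that grows as the tolerance shrinks (Devasia et al., 1996). The path-following literature uses the timing along a given path to reduce the resulting error (Aguiar et al., 2005; Dačić and Kokotović, 2006; Miller and Middleton, 2008). For scalar outputs, real unstable zeros are the known obstruction to monotone tracking (Darbha, 2003; Taghavian, 2025). These results do not bound the number of steps uniformly over free sets.

This work gives such a bound for controllable linear plants with no zero at one, starting at rest, with avoidance at the sampling instants and a free ball around the target. There are three contributions:

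1. If the unit-circle zeros are semisimple, a horizon valid for all closed connected free sets exists exactly when there is no real zero larger than one. Otherwise, its sharp growth in the initial clearance is obtained.
2. With that horizon, the terminal-equality controller of Santos et al. (2023), suitably weighted and solved globally, converges at a uniform exponential rate.
3. Without semisimplicity, the same conclusions hold with a horizon affine in the length of a free path, using a plan that follows the path in order.

Section 2 states the problem, Section 3 gives the controller and the theorems, and Section 4 discusses their consequences. Section 5 contains examples, and Section 6 concludes.

### Notation and definitions

The closed Euclidean ball is $\mathbb B(y,r)$, a prime denotes transposition, and $\|z\|_W^2=z'Wz$. Sums of sets are Minkowski sums, and paths are continuous. The delay operator is $(qv)(k)=v(k-1)$. For a vector polynomial or power series $f(q)$, $\|f\|_\infty$ is the supremum of the norms of its coefficients. Divisibility is componentwise. Unless stated otherwise, constants in $O(\cdot)$ depend only on the plant data $(A,B,C,D,Z,L,\lambda)$ introduced next.

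## 2. Problem Description

Consider the plant

$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$, subject to $z(k)=(x(k),u(k))\in Z$. A *zero* is a number $\zeta\in\mathbb C$ at which

$$\mathcal P(\zeta)=\begin{bmatrix}A-\zeta I_n&B\\ C&D\end{bmatrix}$$

has rank less than $n+p$. It is *semisimple* if it is a simple root of the last invariant polynomial of $\mathcal P$.

**Assumption 1.** The pair $(A,B)$ is controllable, the state is measured, and $1$ is not a zero.

**Assumption 2.** The set $Z$ is compact and convex, and $0\in\operatorname{int}Z$.

**Assumption 3.** Every zero on the unit circle is semisimple.

If there are real zeros larger than one, $\zeta_*$ denotes the smallest.

By Assumption 1, there is a linear map $Ly=(x_s(y),u_s(y))$ assigning to each $y$ an equilibrium with output $y$. It is unique for square plants; otherwise one is fixed. For $\lambda\in(0,1)$, the admissible steady outputs form the compact convex set $Y_r=\{y:Ly\in\lambda Z\}$. Fix $r_0\in(0,1]$ with $\mathbb B(0,r_0)\subset Y_r$.

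The regions $O_i$ to be avoided are arbitrary open sets. They are static and unknown at design time, and they are available to the optimizer during operation. Thus the free set $\tilde Y=\mathbb R^p\setminus\bigcup_iO_i$ is an arbitrary closed set.

For $\varepsilon\in[0,1]$ and $r\in(0,r_0]$, a *scene with margins* $(\varepsilon,r)$ is a triple $(\tilde Y,a,y_t)$ such that:

- the initial output $a$ and the target $y_t$ lie in the same connected component of $Y_r\cap\tilde Y$;
- $\mathbb B(a,\varepsilon)\cup\mathbb B(y_t,r)\subset\tilde Y$.

No clearance is required elsewhere. A *plan of length* $N$ is an evolution of (1) with

$$x(0)=x_s(a),\qquad z(N)=Ly_t,\qquad z(k)\in Z,\quad y(k)\in\tilde Y\quad(0\le k\le N).$$

A plan can be lengthened by resting at the target. Let $N^*(\varepsilon,r)$ be the least $N$, possibly infinite, such that every scene with these margins has a plan of length $N$.

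**Problem.** Determine when $N^*(\varepsilon,r)$ is finite. In that case, tune the MPC from the plant data and the margins alone, so that $y(k)\to y_t$ in every scene.

## 3. Control Design

Let $F:\mathbb R^p\to[0,\infty]$ be a lower semicontinuous function that vanishes on $\tilde Y$, such as a sum of penalties for the regions. For $W>0$ and $\kappa,\mu>0$, define

$$V_N=\sum_{j=0}^{N-1}\|z(j)-Ly_a\|_W^2+\kappa\|y_a-y_t\|^2+\mu\Big[F(y_a)+\sum_{j=0}^NF(y(j))\Big].$$

At the current state $x$, the controller finds a global solution of

$$\min_{\boldsymbol u,\,y_a}V_N\quad\text{s.t.}\quad x(0)=x,\quad(1),\quad z(j)\in Z,\quad y_a\in Y_r,\quad z(N)=Ly_a,\tag{2}$$

and applies the first input. This is the terminal-equality controller of Santos et al. (2023), with a positive definite stage cost. Put $\bar V=N\max_{z,\hat z\in Z}\|z-\hat z\|_W^2$.

**Theorem 1 (Scene-independent horizon).** Let Assumptions 1 to 3 hold, and fix $r\in(0,r_0]$.

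(i) If there is no real zero larger than one, then $N^*(0,r)<\infty$.

(ii) Otherwise, $N^*(0,r)=\infty$, while $N^*(\varepsilon,r)<\infty$ for every $\varepsilon>0$, and

$$\lim_{\varepsilon\to0}\frac{N^*(\varepsilon,r)}{\log(1/\varepsilon)}=\frac1{\log\zeta_*}.$$

**Theorem 2 (Uniform convergence with avoidance).** Let Assumptions 1 and 2 hold, with $N\ge n$ and $\kappa\ge4\bar V/r^2$. There are $\beta>0$ and $\rho\in(0,1)$, depending only on the plant data, $W$, $N$, $\kappa$ and $r$, with the following property. In every scene with margins $(\varepsilon,r)$ that has a plan of length $N$, the closed loop started at $x_s(a)$ is recursively feasible and satisfies

$$\|z(k)-Ly_t\|\le\beta\rho^k,\qquad\sum_{k=0}^\infty F(y(k))\le\bar V/\mu.\tag{3}$$

In particular, this holds in all scenes with these margins if $N\ge N^*(\varepsilon,r)$.

Conversely, if there is a real zero larger than one, no controller achieves (3) for all scenes with margins $(0,r)$, all $F$ and all $\mu$, with fixed $\beta$, $\rho$ and $\bar V$.

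**Theorem 3 (Plans that follow a path in order).** Let Assumptions 1 and 2 hold, and fix $r\in(0,r_0]$. Put $T(\varepsilon)=0$ if there is no real zero larger than one. Otherwise, require $\varepsilon>0$ and take

$$T(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\zeta_*}+O(\log\log(1/\varepsilon))\qquad(\varepsilon\to0),$$

as defined in the proof of Lemma 2. There is $\beta_1$, depending only on the plant data and $r$, with the following property. If a scene with margins $(\varepsilon,r)$ has a path $\gamma$ of length $\ell$ from $a$ to $y_t$ in $Y_r\cap\tilde Y$, then it has a plan of length at most $\beta_1(1+\ell)+T(\varepsilon)$. Apart from an initial maneuver in $\mathbb B(a,\varepsilon)$ and a final one in $\mathbb B(y_t,r)$, its outputs are $\gamma(t_k)$ with $t_k$ nondecreasing.

Thus negative and complex unstable zeros require no clearance. Real zeros larger than one require clearance only where the motion starts.

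The proofs first reduce the dynamics to a divisibility condition on the output increments. For Theorem 1, a short chain of hops to the target violates this condition by a remainder. That remainder is canceled exactly by a bounded number of earlier round trips inside the free set. The lemmas are proved in the Appendix, and Assumptions 1 and 2 hold throughout.

**Lemma 1 (Scalar reduction).** There are a real polynomial $d$ with $d(1)=1$ and polynomial matrices $\Xi,\Theta$ such that, for every sequence $v:\mathbb Z\to\mathbb R^p$, $z=\Xi(q)v$ is an evolution of (1) with

$$y=d(q)v,\qquad z=Ly+\Theta(q)(1-q)v.\tag{4}$$

If $v(k)=a$ for $k<0$, then $x(0)=x_s(a)$. The nonzero roots of $d$ are the reciprocals of the nonzero zeros, and semisimple zeros give simple roots.

Factor

$$d=q^\nu d_s\,d_c\,d_u\,d_+,$$

with each factor equal to one at $q=1$. The roots of $d_s$ lie outside the closed unit disc, those of $d_c$ on the unit circle, and those of $d_+$ in $(0,1)$. The factor $d_u$ collects the other nonzero roots inside the disc. There is no real zero larger than one exactly when $d_+=1$.

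By Pólya (1928), a polynomial that is positive on $[0,\infty)$ has positive coefficients after multiplication by a high power of $1+q$. Hence $d_cd_u$ has a multiple

$$\pi(q)=\sum_{j=0}^g\pi_jq^j,\qquad\sum_j\pi_j=1,\qquad\pi_*=\min_j\pi_j>0.\tag{5}$$

A *$\delta$-route of duration* $N_0$ is a sequence $\hat y(k)\in Y_r$, equal to $a$ for $k<0$ and to $y_t$ for $k\ge N_0$, whose increment polynomial $\Delta(q)=\sum_k(\hat y(k)-\hat y(k-1))q^k$ satisfies

$$d_u\mid\Delta,\qquad\|\Delta/d_c\|_\infty\le\delta.\tag{6}$$

Here $\Delta/d_c$ is expanded as a power series.

**Lemma 2 (From routes to plans).** There is $c>0$, depending only on the plant data, such that the following holds. If a scene with margins $(\varepsilon,r)$ has a $cr$-route of duration $N_0$ with values in $\tilde Y$, and $\varepsilon>0$ when $d_+\ne1$, then it has a plan of length $N_0+T(\varepsilon)+\nu+n$. Apart from maneuvers in the two balls, the output of the plan is the delayed route.

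The next lemma is a continuous relative of the bound on total sensitivity (Langberg and Schulman, 2010) and of leverage reweighting (Cohen et al., 2015).

**Lemma 3 (Balancing).** Let $\alpha$ range over the probability simplex in $\mathbb R^J$. Let $h_i(\alpha,\varphi)$, $0\le i<J$, be continuous functions that are seminorms in $\varphi\in\mathbb R^e$ and vanish when $\alpha_i=0$. Then, for some $\alpha$,

$$h_i(\alpha,\varphi)\le\frac eJ\sum_jh_j(\alpha,\varphi)\qquad\text{for all }i\text{ and }\varphi.$$

**Lemma 4 (Sums of thick sets).** Given $e\ge1$ and $\varrho,\sigma>0$, there is $n_0$ such that the sum of any $n_0$ compact subsets of $\mathbb B(0,\varrho)\subset\mathbb R^e$, each of measure at least $\sigma$, contains a ball of radius $2\varrho$.

**Lemma 5 (Routes of bounded duration).** Let Assumption 3 hold. For every $\delta>0$ there is $N_0$, depending only on the plant data and $\delta$, such that the image of every path in $Y_r$ contains a $\delta$-route of duration $N_0$ between its endpoints.

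**Lemma 6 (Ordered cuts).** Let $e=p\deg(d_cd_u)$ and $N_c=(g+2)\max\{1,\lceil e^2/\pi_*\rceil\}$. For every path $\gamma:[0,1]\to\mathbb R^p$, there are $0=t_0\le\dots\le t_{N_c}=1$ such that

$$d_cd_u\ \Big|\ \sum_{k=0}^{N_c-1}\big(\gamma(t_{k+1})-\gamma(t_k)\big)q^k.$$

For $d_cd_u=(1+q)/2$, this is the alternating-sum problem of Hobby and Rice (1965), where $p+1$ pieces suffice. The general case lacks the antipodal symmetry used there.

**Proof (Theorem 1).** Let $\mathcal C$ be the component of $Y_r\cap\tilde Y$ containing $a$ and $y_t$. It is compact and connected. For each $j\ge1$, the two points are therefore joined by a polygonal path with vertices in $\mathcal C$ and edges shorter than $1/j$. This path lies in $Y_r$ by convexity.

Lemma 5 gives $cr$-routes on these paths with a common duration $N_0$. The conditions (6) are closed, so a subsequence converges to a $cr$-route in $\mathcal C$. Lemma 2 yields

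$$N^*(\varepsilon,r)\le N_0+T(\varepsilon)+\nu+n.$$

This proves (i) and the upper bounds in (ii).

The lower bound uses the classical undershoot identity. Take a real vector $(\xi',\eta')\ne0$ with $(\xi',\eta')\mathcal P(\zeta_*)=0$. Controllability gives $\eta\ne0$, so normalize $\|\eta\|=1$. Then $\xi'x(k+1)=\zeta_*\xi'x(k)-\eta'y(k)$. Every bounded evolution from $x(0)=0$ thus satisfies

$$\sum_{k\ge0}\zeta_*^{-k}\eta'y(k)=0.\tag{7}$$

If $\eta'y(k)\ge-\varepsilon$ for all $k$, it follows that

$$\eta'y(k)\le\varepsilon\,\zeta_*^{k+1}/(\zeta_*-1).\tag{8}$$

The scene $\tilde Y=\{y:\eta'y\ge-\varepsilon\}$, $a=0$, $y_t=r_0\eta$ has margins $(\varepsilon,r)$. Extend a plan of length $N$ by resting at the target. Then (8) gives $r_0(\zeta_*-1)\le\varepsilon\zeta_*^{N+1}$, which proves the remaining claims. ∎

**Proof (Theorem 2).** Minimizers exist whenever (2) is feasible, by compactness and lower semicontinuity. Let $V(k)$ be the optimal value and $y_a$ the optimal artificial output at time $k$. The plan has no offset or avoidance cost, so $V(0)\le\bar V$.

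If $V(k)\le\bar V$, then $b=\|y_a-y_t\|\le r/2$, and hence $F(y_a)=0$. The shifted solution is feasible at time $k+1$ and gives

$$V(k+1)\le V(k)-\|z(k)-Ly_a\|_W^2-\mu F(y(k)).\tag{9}$$

Induction proves recursive feasibility, and summation proves the second bound in (3).

For the rate, let $s=\|x(k)-x_s(y_a)\|$ and $\tilde y=y_a+\theta(y_t-y_a)$. Deadbeat feedback reaches $L\tilde y$ in $n$ steps, with deviations $O(s+\theta b)$. There is thus $c_0\in(0,1)$, depending only on the plant data, such that for $s\le c_0r$ and $0\le\theta\le c_0$ this candidate stays in $Z$ and has outputs in $\mathbb B(y_t,r)$. For a constant $c_1$ depending also on $W$,

$$V(k)\le c_1(s^2+\theta^2b^2)+\kappa(1-\theta)^2b^2.$$

Take $\theta=\min\{c_0,\kappa/(c_1+\kappa)\}$. The right side is at most $c_1s^2+(1-\theta)\kappa b^2$. Since $\kappa b^2\le V(k)$, we get $V(k)\le c_1s^2/\theta$.

If instead $s>c_0r$, then $V(k)\le\bar Vs^2/(c_0r)^2$. In both cases (9) decreases $V$ by a fixed fraction. Since $\|z(k)-Ly_t\|^2$ is at most a fixed multiple of $V(k)$, the first bound follows.

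For the converse, take the preceding half-space scene with $\varepsilon=0$, and $F(y)=\max\{0,-\eta'y\}^2$. The bounds (3) imply (8) with $\sqrt{\bar V/\mu}$ in place of $\varepsilon$. They also imply $\eta'y(k)\ge r_0/2$ at a time $k$ independent of $\mu$. These are incompatible as $\mu\to\infty$. ∎

**Proof (Theorem 3).** Split $\gamma$ into at most $1+\ell/\delta_1$ arcs of length at most $\delta_1$, and apply Lemma 6 to each. Each increment polynomial has degree less than $N_c$ and coefficients of norm at most $\delta_1$. Its quotient by $d_c$ also has degree less than $N_c$, and coefficients $O(\delta_1)$.

Run the arcs in consecutive blocks of $N_c$ steps. The shifted quotients have disjoint supports, so this is an $O(\delta_1)$-route that follows $\gamma$ in order. Take $\delta_1$ to be a small multiple of $r$ and apply Lemma 2. ∎

## 4. Controller Properties

The following statements hold in the setting of Theorem 2.

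**Property 1 (Avoidance guarantees).** For $F(y)=\operatorname{dist}(y,\tilde Y)^2$, the output never penetrates the union of the regions by more than $\sqrt{\bar V/\mu}$. Increasing $\mu$ requires no change of $N$ or $\kappa$ and preserves the guaranteed rate. Taking $F=\infty$ outside $\tilde Y$ gives exact avoidance at every sample.

**Property 2 (Changing references).** Let Assumption 3 hold and $N\ge N^*(r,r)+n$. This number is finite even when real unstable zeros are present. After a scene-independent dwell time, (3) brings the state close enough to the current target for deadbeat feedback to settle it inside the free ball.

The target may then be replaced by any other target with margin $r$ in the same component. Settling and then following a plan costs at most $\bar V$. This is the only fact about the initial state used to prove (3), so the guarantee restarts.

**Property 3 (Behavior between samples).** As in Santos et al. (2023), only sampled outputs are constrained. The plans of Theorem 1 may step over walls thinner than one hop. The hops can be made arbitrarily short, at the price of a longer but still scene-independent horizon. The plans of Theorem 3 take no such shortcuts, although the optimizer in (2) need not select those plans.

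**Property 4 (Size of the problem).** The number of decision variables in (2) can be fixed before the regions are known. The horizons obtained here are very conservative and are not proposed as tuning rules. Problem (2) remains non-convex.

## 5. Examples

### 5.1. Ball-on-plate with exact sampling

The linearized ball-on-plate model in Santos et al. (2023) consists of two chains of four integrators. Their Euler discretization has no zeros. Exact zero-order-hold sampling gives each axis a numerator proportional to

$$\zeta^3+11\zeta^2+11\zeta+1=(\zeta+1)(\zeta^2+10\zeta+1).$$

The zeros $-1$ and $-5\pm2\sqrt6$ are semisimple. One is unstable, but none is positive. Hence, for box constraints satisfying Assumption 2 and a given target margin, one horizon works for every closed connected plate contained in $Y_r$. This includes plates whose parts are joined only by a curve of infinite length.

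### 5.2. Two plants with opposite zeros

In $\mathbb R^2$, let $x(k+1)=u(k)$ and $y=(u-\zeta x)/(1-\zeta)$, with box constraints. For $\zeta=10$, Theorem 1 gives $N^*(\varepsilon,r)\sim\log_{10}(1/\varepsilon)$. For $\zeta=-10$, it gives $N^*(0,r)<\infty$.

The second conclusion does not follow merely from taking small steps. As in (7), a bounded evolution from rest at the origin satisfies $\sum_k(-10)^{-k}y(k)=0$. If its outputs lie in a two-point set $\{0,h\}$, the first nonzero term exceeds the sum of all later ones in norm. The output therefore cannot leave $0$, however small $h\ne0$ is.

## 6. Conclusions

Under Assumptions 1 to 3, real zeros larger than one are the only obstruction to a horizon that serves all scenes with a given target margin. When present, they cost a sharp logarithmic term in the initial clearance. The resulting horizon gives uniform exponential convergence for globally solved tracking MPC with avoidance penalties.

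Whether Theorem 1 holds without Assumption 3 is left open; in that case only the length-dependent upper bound of Theorem 3 is proved. Model uncertainty, local solvers and nonlinear plants are not treated.

## Appendix. Proof of Lemmas 1 to 6

**Proof (Lemma 1).** Choose $K$ with $A_K=A+BK$ nilpotent. Define

$$\Phi(q)=\sum_{j=1}^nA_K^{j-1}Bq^j,\qquad G(q)=(C+DK)\Phi(q)+D.$$

For every sequence $w$, the pair $x=\Phi w$, $u=Kx+w$ is an evolution with output $Gw$.

A Schur complement shows that $\mathcal P(\zeta)$ is equivalent to $\operatorname{diag}(I_n,G(1/\zeta))$, through factors that are analytic and invertible for $\zeta\ne0$. The two matrices therefore have the same partial multiplicities there, and $G(1)$ has rank $p$.

Let $d$ be the last invariant polynomial of $G$, normalized by $d(1)=1$. Its roots are as claimed. The Smith form gives a polynomial matrix $G^\sharp$ with $GG^\sharp=dI_p$. Put

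$$E=[-K\ \ I_m]L,\qquad\Psi=G^\sharp+(dI_m-G^\sharp G)E,\qquad\Xi=\begin{bmatrix}\Phi\\K\Phi+I_m\end{bmatrix}\Psi.$$

Then $G\Psi=dI_p$. Since $G(1)E=I_p$, we also have $\Psi(1)=E$ and $\Xi(1)=L$. Thus $\Xi-dL$ is divisible by $1-q$, which gives (4). Finally, $\Phi(0)=0$, so $x(0)$ depends only on $v(k)$ for $k<0$. ∎

**Proof (Lemma 2).** Let $\delta=cr$. By (6), $\|\Delta\|_\infty=O(\delta)$. If $d_+=1$, put $T=0$, $f=0$ and $\tilde\Delta=\Delta$.

Otherwise, let $T=T(\varepsilon)$ be the least integer larger than $\deg d$ with $T^{\deg d}\zeta_*^{-T}\le\varepsilon$. This has the stated asymptotics. Since $(1-q)d_cd_u$ is coprime to $d_+$, there is a vector polynomial $f$ of degree less than $\deg d_+$ such that $d_+$ divides

$$\tilde\Delta=q^T\Delta-(1-q)d_cd_uf.$$

Multiplication by $q$ modulo $d_+$ has spectral radius $1/\zeta_*$. Summing over the coefficients of $\Delta$ gives $\|f\|_\infty=O(\delta T^{\deg d}\zeta_*^{-T})=O(\delta\varepsilon)$.

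In both cases $\tilde\Delta/d_c$ has coefficients $O(\delta)$ and vanishes, with multiplicity, at the roots of $d_ud_+$. If a series $\sum_jb_jq^j$ with bounded coefficients vanishes at $\omega$, $|\omega|<1$, its quotient by $q-\omega$ has coefficients $\sum_{j>k}b_j\omega^{j-k-1}$. Each such division thus preserves the bound $O(\delta)$. So does division by $d_s$, since $1/d_s$ has summable coefficients.

Let $v(k)=a$ for $k<0$, and let the increments of $v$ be the coefficients of $\tilde\Delta/(d_sd_cd_ud_+)$. They are $O(\delta)$. Lemma 1 gives an evolution from $x_s(a)$ with

$$y(k+\nu)=\hat y(k-T)-[q^k](d_cd_uf),$$

where $[q^k]$ extracts a coefficient. The last term is $O(\delta\varepsilon)$ and is nonzero only while $\hat y(k-T)=a$. By (4), $z(k)$ is within $O(\delta)$ of $L\hat y(k-T-\nu)\in\lambda Z$. For small $c$, all outputs are therefore free and $z(k)\in Z$.

At time $N_0+T+\nu$ the state is within $O(\delta)$ of $x_s(y_t)$. Switch to deadbeat feedback. It reaches $Ly_t$ in $n$ steps and, for small $c$, stays in $Z$ with outputs in $\mathbb B(y_t,r)$. ∎

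**Proof (Lemma 3).** For $\chi>0$, define

$$H(\varphi)=\sum_jh_j(\alpha,\varphi)+\chi\|\varphi\|,\qquad s_i(\alpha)=\max_{\|\varphi\|=1}\frac{h_i(\alpha,\varphi)}{H(\varphi)}.$$

By Auerbach's lemma, the norm $H$ has a basis $\varphi_1,\dots,\varphi_e$ of unit vectors in which every coordinate of $\varphi$ has modulus at most $H(\varphi)$. Thus $s_i\le\sum_lh_i(\alpha,\varphi_l)$, and $\sum_is_i\le e$.

Each $s_i$ is continuous and nonnegative, and vanishes when $\alpha_i=0$. Every face of the simplex is therefore covered by the closed sets $\{\alpha:s_i=\max_js_j\}$ indexed by its vertices. By the Knaster–Kuratowski–Mazurkiewicz theorem, these sets have a common point. There all $s_i$ are equal, hence at most $e/J$. Let $\chi\to0$ along a sequence for which these points converge. ∎

**Proof (Lemma 4).** This is the Fourier proof of the local limit theorem, with uniform constants. All constants here depend only on $e$, $\varrho$ and $\sigma$. Let $X_1,\dots,X_k$ be independent and uniform on $k$ such sets, translated to have mean zero. Their densities are at most $1/\sigma$, and $\|X_i\|\le2\varrho$. Let $\psi_i$ be their characteristic functions.

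Fix $\theta\ne0$, $\alpha\in\mathbb R$ and $t\in(0,1)$. The points $x\in\mathbb B(0,2\varrho)$ for which $\theta'x-\alpha$ is within $t\min\{1,\|\theta\|\}$ of $2\pi\mathbb Z$ form $O(1+\|\theta\|)$ slabs, of total measure $O(t)$. For a fixed small $t$, they have probability at most $1/2$. Since $|\psi_i(\theta)|=\mathbb E\cos(\theta'X_i-\alpha)$ for a suitable $\alpha$, there is $c_2>0$ with

$$|\psi_i(\theta)|\le\exp\big(-c_2\min\{1,\|\theta\|^2\}\big).$$

Letting $\theta\to0$ shows that every covariance matrix is at least $2c_2I_e$. It is also at most $4\varrho^2I_e$.

Consider $\psi(\theta)=\prod_i\psi_i(\theta/\sqrt k)$. By Cauchy–Schwarz and Plancherel applied to two factors,

$$\int_{\|\theta\|\ge\sqrt k}|\psi|=O\big(k^{e/2}\exp(-c_2(k-2))\big).$$

On $\|\theta\|\le\sqrt k$, we have $|\psi|\le\exp(-c_2\|\theta\|^2)$. On bounded sets, Taylor expansion gives $\psi(\theta)-\exp(-\theta'\Sigma\theta/2)\to0$ uniformly, where $\Sigma$ is the average covariance. All these estimates are uniform over the chosen sets.

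By Fourier inversion, the continuous density of $k^{-1/2}\sum_iX_i$ is uniformly close to the Gaussian density with covariance $\Sigma$. For large $k$ it is positive on the unit ball. The sum of the sets is closed and carries the distribution of the untranslated sum, so it contains a ball of radius $\sqrt k$. ∎

The last two proofs use the following observation. Suppose that every point of a compact set $R$ belongs to a family $x_0,\dots,x_g\in R$ with $\sum_j\pi_jx_j=0$. Applying a linear functional $\varphi$ to a family that contains a maximizer gives

$$\min_R\varphi\le-\pi_*\big(\max_R\varphi-\min_R\varphi\big).\tag{10}$$

**Proof (Lemma 5).** Translate the path $\gamma:[0,1]\to Y_r$ so that it starts at $0$, and work in its linear span. A constant path is trivial. There are finitely many possible dimensions of the span, so it suffices to treat one.

We choose a small $\vartheta\in(0,1)$, then an integer $J$, and then certain waiting times. None of these choices depends on $\gamma$.

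*Step 1: chains.* Let $S_\tau=\gamma([0,\tau])$ and $\mathcal K_\tau=\operatorname{conv}(S_\tau\cup-S_\tau)$. Choose a maximal set of *centers* in $S_\tau$, containing $0$, such that differences of distinct centers lie outside $\vartheta\mathcal K_\tau$. A volume comparison in the span of $S_\tau$ bounds their number by $M=\lceil(1+2/\vartheta)^p\rceil$.

The closed *cells* $S_\tau\cap(o+\vartheta\mathcal K_\tau)$, with $o$ a center, cover the connected set $S_\tau$. Every center is therefore reached from $0$ by fewer than $M$ hops between centers. Each hop lies in $2\vartheta\mathcal K_\tau$ and has length $O(\vartheta)$.

*Step 2: timing.* The roots $\omega$ of $d_c$ are simple. By partial fractions, $\|\Delta/d_c\|_\infty=O(\vartheta)$ whenever all increments $\Delta_j$ and all partial sums

$$\Big(\sum_{j\le k}\omega^j\Delta_j\Big)_{d_c(\omega)=0}\tag{11}$$

are $O(\vartheta)$.

We use a theorem of Bárány and Grinberg (1981). Given subsets of the unit ball of a $k$-dimensional normed space, each with $0$ in its convex hull, one can select a vector from each so that all partial sums have norm at most $2k$.

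Allow hop number $l\ge0$ of a chain to occur at any time $(g+1)l+j$, $0\le j\le g$. By (5), its possible contributions to (11) have $0$ in their convex hull. Each chain can thus be scheduled before time $T_0=(g+1)M$ with partial sums $O(\vartheta)$. This constant does not depend on $M$.

Fix one schedule for each center. A *trip* to a point $s$ in the cell of $o$ runs that schedule and hops from $o$ to $s$ at time $T_0$. If $d_u=1$, a trip to $\gamma(1)$ in $S_1$ proves the lemma for small $\vartheta$. Assume from now on that $d_u\ne1$.

*Step 3: round trips.* Give the algebra $\mathcal A=\mathbb R[q]/(d_u)$ a submultiplicative norm. In it, $q$ is invertible and $q^k\to0$. The *remainder* of a motion is its increment polynomial modulo $d_u$. Remainders lie in $\mathcal A\otimes\operatorname{span}S_1$, whose dimension we denote by $e$.

By simultaneous approximation, choose positive integers $k_t$, $0\le t\le T_0$, such that $t+k_t$ is strictly decreasing in $t$ and

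$$\|q^{k_t}\|\le\tfrac12,\qquad|\omega^{k_t}-1|\le\frac1{MJ}\quad\text{whenever }d_c(\omega)=0.$$

A *round trip* is a trip in which the hop made at time $t$ is undone at time $t+k_t$. It retraces its positions and returns to $0$. Its partial sums (11) are $O(\vartheta)$ throughout, and $O(\vartheta/J)$ at the end. Its remainder is

$$\sum_{t=0}^{T_0}q^t(1-q^{k_t})\Delta_t=x_o+bs,\qquad b=q^{T_0}(1-q^{k_{T_0}}),\tag{12}$$

where $x_o$ does not depend on the point $s$ within the cell. The element $b$ is invertible, and $\|b^{-1}\|$ is bounded independently of $J$.

Take $J$ consecutive time windows of length $T_1=k_0+g+1$. In window $i$, $0\le i<J$, perform one round trip in $S_{\tau_i}$, with a delay $j\in\{0,\dots,g\}$. The parameters $\tau_i$ are chosen in Step 4. Let $R_i$ be the compact set of all resulting remainders $q^{iT_1+j}(x_o+bs)$. Put

$$\mathcal B_i=\operatorname{conv}\{\pm q^{iT_1+j}bs:\ 0\le j\le g,\ s\in S_{\tau_i}\},$$

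and let $h_i$ be its support function. We claim that

$$(\pi_*/M)\,\mathcal B_i\subset\operatorname{conv}R_i\subset\beta_2\,\mathcal B_i,\tag{13}$$

where $\beta_2$ depends only on the plant data and $M$.

For the right inclusion, factor $q^{iT_1}b$ out of the delayed sum (12). Each hop lies in $2\mathcal K_{\tau_i}$ and is multiplied by $q^{j+t}(1-q^{k_t})b^{-1}$. The coordinates of this element in the basis $1,q,\dots,q^{\deg d_u-1}$ are bounded independently of $J$.

For the left inclusion, fix $\varphi$ and a delay $j$ attaining $h_i(\varphi)$. The image of $S_{\tau_i}$ under $s\mapsto\varphi(q^{iT_1+j}bs)$ is an interval of length at least $h_i(\varphi)$. On some cell, this function varies by at least $h_i(\varphi)/M$. Hence so does $\varphi$ on $R_i$. The $g+1$ delays of any round trip have $\pi$-weighted remainder zero. Applying (10) to $-\varphi$ gives $\max_{R_i}\varphi\ge\pi_*h_i(\varphi)/M$, as required.

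*Step 4: balancing the windows.* Apply Lemma 3 with $\tau_i=\alpha_i/\max_j\alpha_j$. Its hypotheses hold because $h_i$ is continuous in $(\tau_i,\varphi)$ and vanishes at $\tau_i=0$. We obtain parameters, at least one of them equal to $1$, such that

$$\mathcal B_i\subset e\mathcal B,\qquad\mathcal B=\frac1J\sum_i\mathcal B_i.$$

The symmetric convex set $\mathcal B$ has full dimension, because a window with $\tau_i=1$ already spans the remainder space. By John's theorem, choose Euclidean coordinates in which $\mathbb B(0,1)\subset\mathcal B\subset\mathbb B(0,\sqrt e)$. With $\varrho=\beta_2e^{5/2}$, every $R_i$ lies in $\mathbb B(0,\varrho/e)$. Moreover, after at most $J/(2e)$ windows are removed,

$$\sum_{i\text{ remaining}}h_i(\varphi)\ge\frac J2\|\varphi\|\qquad\text{for all }\varphi.\tag{14}$$

*Step 5: groups of positive measure.* While (14) holds, every unit $\varphi$ has a remaining window with $h_i(\varphi)\ge1/2$. We can thus select successively $e$ distinct windows $i_l$, delays $j_l$ and points $s_l\in S_{\tau_{i_l}}$ such that each vector $v_l=q^{i_lT_1+j_l}bs_l$ is at distance at least $1/2$ from the span of its predecessors. Then $|\det(v_1,\dots,v_e)|\ge2^{-e}$.

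The set $\Gamma_l=q^{i_lT_1+j_l}bS_{\tau_{i_l}}$ contains a path $\gamma_l:[0,1]\to\mathbb R^e$ from $0$ to $v_l$. We show that $\sum_l\Gamma_l$ has measure at least $2^{-e}$; see Banakh et al. (2019) for related results on sums of continua.

Extend each path to $\mathbb R$ by $\gamma_l(t+1)=\gamma_l(t)+v_l$. The map $(t_1,\dots,t_e)\mapsto\sum_l\gamma_l(t_l)$ is a bounded continuous perturbation of an invertible linear map. By Brouwer's theorem it is onto. The translates of $\sum_l\Gamma_l$ by the lattice generated by the $v_l$ therefore cover $\mathbb R^e$, which gives the measure bound.

The set $\sum_l\Gamma_l$ is a union of at most $M^e$ sums of images of cells. One of these has measure at least $\sigma=(2M)^{-e}$. By (12), a translate of it lies in $\sum_lR_{i_l}$. Thus this group of $e$ windows produces a compact subset of $\mathbb B(0,\varrho)$ of measure at least $\sigma$.

*Step 6: exact cancellation.* Take $n_0$ from Lemma 4, and fix $J$ with

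$$J\ge2e^2n_0,\qquad\frac{\pi_*J}{2M}\ge n_0\varrho+\sqrt e.$$

This choice is not circular, since $\varrho$ and $\sigma$ do not depend on $J$ or on the waiting times. Form $n_0$ disjoint groups as in Step 5. Their sum contains a ball $\mathbb B(\xi,2\varrho)$, with $\|\xi\|\le n_0\varrho$.

Let $x\in\mathcal B$. By (13) and (14), $x-\xi$ lies in the sum of $\operatorname{conv}R_i$ over the remaining windows. The Shapley–Folkman lemma (Starr, 1969) represents such a point with all but at most $e$ summands in the sets $R_i$ themselves. Hence $x-\xi$ is within $2\varrho$ of the sum of the remaining $R_i$. The ball absorbs this error, so

$$\mathcal B\subset\sum_iR_i.$$

Finally, start a trip to $\gamma(1)$ in $S_1$ at a time $T_2\ge JT_1$. Take a window $i$ with $\tau_i=1$. The remainder of this trip is

$$q^{iT_1}b\sum_{t=0}^{T_0}q^{T_2-iT_1+t}b^{-1}\Delta_t,\qquad\Delta_t\in2\mathcal K_1.$$

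Since $q^k\to0$, it lies in $J^{-1}\mathcal B_i\subset\mathcal B$ for some $T_2$ independent of $\gamma$. Choose the round trips so that their remainders sum to its negative.

The whole motion then has an increment polynomial divisible by $d_u$. Its partial sums (11) are $J\cdot O(\vartheta/J)+O(\vartheta)=O(\vartheta)$. For $\vartheta$ small in terms of $\delta$, it is a $\delta$-route of duration $T_2+T_0$. ∎

**Proof (Lemma 6).** The case $e=0$ is trivial. Otherwise, work in $(\mathbb R[q]/(d_cd_u))^p\cong\mathbb R^e$ and put $J=\lceil e^2/\pi_*\rceil$. Divide $[0,1]$ into consecutive intervals $[a_i,a_{i+1}]$ of lengths $\alpha_i$, $0\le i<J$.

For $j\in\{0,\dots,g\}$ and $\theta\in[0,1]$, put $t=a_{i+1}-\theta\alpha_i$ and

$$f_i(j+\theta)=q^{(g+2)i+j}\big[\gamma(t)-\gamma(a_i)+q\big(\gamma(a_{i+1})-\gamma(t)\big)\big].$$

The definitions agree at the integers, so $f_i$ is continuous on $[0,g+1]$. Each value is the remainder of an ordered traversal of the $i$-th arc within its own block of $g+2$ steps. It suffices to find a zero of $f(\sigma)=\sum_if_i(\sigma_i)$.

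Let $m_i(\varphi)$ be the minimum of $\varphi'f_i$, let $h_i(\varphi)$ be its maximum minus its minimum, and put $H=\sum_ih_i$. Since $\sum_j\pi_jf_i(j+\theta)=0$, (10) gives $m_i\le-\pi_*h_i$. Lemma 3 provides a partition with $h_i\le(\pi_*/e)H$ for all $i$. Fix it.

For $\chi>0$, take a finite grid in $[0,g+1]$ whose image under each $f_i$ is $\chi$-dense in the range of $f_i$. Choose offsets $c_{i,s}\in[0,\chi]$, and let $P_i(\varphi)$ be the set of grid points $s$ minimizing $\varphi'f_i(s)+c_{i,s}$.

The offsets can be chosen so that, for every $\varphi$, at most $e$ of these sets have more than one element. Indeed, ties in $e+1$ different blocks impose $e+1$ linear equations on $\varphi\in\mathbb R^e$, whose right sides involve disjoint offsets. Each of these finitely many systems is unsolvable for almost all offsets.

On $[0,g+1]^J\times\mathbb B(0,1)$, consider the correspondence

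$$(\sigma,\varphi)\mapsto\prod_i\operatorname{conv}P_i(\varphi)\ \times\ \operatorname*{arg\,max}_{\|\psi\|\le1}\psi'f(\sigma).$$

It has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(\sigma,\varphi)$. There, untied blocks satisfy $\varphi'f_i(\sigma_i)\le m_i+2\chi$, and tied blocks satisfy $\varphi'f_i(\sigma_i)\le m_i+h_i$. Consequently,

$$\|f(\sigma)\|=\varphi'f(\sigma)\le-\pi_*H(\varphi)+e\,\frac{\pi_*}{e}H(\varphi)+2J\chi=2J\chi.$$

Letting $\chi\to0$ and using compactness gives a zero of $f$. ∎
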